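# A Minimax Tree That Estimates Quantiles at the Root-N Rate under Alpha–Beta Pruning

Claude

*Autonomous unpublished manuscript*

Pearl proposed estimating a quantile by the value of a uniform minimax tree whose terminal nodes receive independent observations, with no observation spent on a pruned node. His binary tree has error of order about $N^{-0.44}$ after $N$ observations, against $N^{-1/2}$ for the sample quantile. We ask whether a tree of another shape can close this gap. It can: end each branch of the binary tree after a fixed number of *left* turns. The root distribution then has a closed form in Fibonacci numbers. For any continuous distribution, the resulting on-line estimator has rank error of order $N^{-1/2}$ and stores $O(\log N)$ observations. Quantiles other than the median require one randomized bottom layer. We also prove three limitations of finite minimax trees as estimators of the median. Trees that are uniform on each level cannot improve on the exponent $0.4404\ldots$, in any order of evaluation. Under alpha–beta pruning, any polynomial rate requires logarithmically many nested calls, and the asymptotic efficiency relative to the sample median is bounded away from one.

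## 1. Introduction

Suppose that independent observations arrive from an unknown continuous distribution $F$, and that we want its $q$-quantile. We measure an estimate $V$ by its rank error $F(V)-q$. The sample quantile of $N$ observations has mean square rank error asymptotic to $q(1-q)/N$.

Pearl [1] fed the observations to the terminal nodes of a uniform minimax tree and reported the value of the root. Only one path of the tree has to be stored. Under alpha–beta ($\alpha$–$\beta$) pruning, an observation is drawn only when a terminal node is visited. For the binary tree of height $h$, the error is of order $(\sqrt5-1)^{-h}$ [1, 2] and the expected number of observations is $\varphi^{h+o(h)}$ [3], where $\varphi=(1+\sqrt5)/2$. The error exponent is therefore
$$\log(\sqrt5-1)/\log\varphi=0.4404\ldots .$$
We know of no better exponent in the literature for a minimax tree.

Uniform trees are a natural model for games, but in estimation the tree is ours to design. How precise can a minimax estimator be if its shape is free? If every terminal node costs an observation, Boppana's theorem [4] shows that no shape has a better exponent than the uniform binary tree. With pruning the answer is different. Section 2 describes an unbalanced tree on which the search, viewed at any one threshold, is exactly a sequential probability ratio test of Wald [5]. Section 3 shows that computing the real value of this tree costs only a constant times as much as one such test, which gives the optimal exponent $1/2$. Section 4 proves the lower bounds and discusses other methods.

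Minimax evaluation uses only comparisons. We may therefore replace each observation $X$ by $F(X)$ and assume throughout that the observations are uniform on $(0,1)$. The letter $C$ denotes absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2. The Left-Turn Quantile Estimator

A *minimax tree* is an ordered tree whose nonterminal nodes are labeled MAX or MIN and whose terminal nodes carry independent observations. A node of higher degree can be written as a chain of binary nodes, so we give the definitions for binary trees.

Follow the path from the root to a node $w$, and consider the left children that it bypasses by turning right. Let $\alpha(w)$ be the largest value among those with a MAX parent, and $\beta(w)$ the smallest among those with a MIN parent. The defaults are $-\infty$ and $+\infty$. The left-to-right $\alpha$–$\beta$ procedure, with deep cutoffs, visits $w$ exactly when $\alpha(w)<\beta(w)$ [6, 7]. Let $K$ be the number of terminal nodes it visits.

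Call $w$ *live at* $t$ if $\alpha(w)\le t<\beta(w)$. Replacing each observation by the indicator that it exceeds $t$ turns the tree into an AND/OR formula. The left-to-right short-circuit evaluation of this formula, which we call the *$t$-test*, visits exactly the nodes live at $t$. Write $G(t)$ for the expected number of terminal nodes live at $t$. Then $G(t)\le EK$.

We now define the tree. Each node has an *order*, and MAX and MIN alternate along every path.

> A node of order $0$ is terminal. A node of order $n\ge1$ has a left child of order $n-1$ and a right child of order $n$.

Let $V_n$ and $\bar V_n$ be the values of a MAX node and a MIN node of order $n$. Following the right children gives
$$V_n=\max(y_1,\min(x_1,\max(y_2,\min(x_2,\ldots)))),\tag{1}$$
where the $y_i$ and $x_i$ are independent copies of $\bar V_{n-1}$ and $V_{n-1}$. Once $\max_{i\le j}y_i\ge\min_{i\le j}x_i$, the remaining terms have no effect. The probability that this has not happened after $j$ pairs is at most
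$$\Pr(\bar V_{n-1}\le\tfrac12)^j+\Pr(V_{n-1}>\tfrac12)^j.\tag{2}$$

On this tree the $\alpha$–$\beta$ procedure takes the following form.

```
EVAL(n, type, α, β):
  if n = 0, return the next observation
  repeat
     x := EVAL(n−1, opposite(type), α, β)
     if type = MAX:  if x ≥ β return β, else α := max(α, x)
     if type = MIN:  if x ≤ α return α, else β := min(β, x)
     type := opposite(type)
```

The call EVAL$(n,\mathrm{MAX},-\infty,+\infty)$ returns $V_n$. It stores two observations and one bit for each order.

Define consecutive Fibonacci numbers by
$$a_0=b_0=1,\qquad a_n=b_{n-1},\qquad b_n=a_{n-1}+b_{n-1},\qquad c_n=a_n+b_n .$$
During a $t$-test, score $+1$ for each observation above $t$ and $-1$ for every other observation. We claim that the value of a node of order $n$ is almost surely well defined, and that its test obeys the following rule.

> At a MAX node, the test stops when the score has first risen by $a_n$ or fallen by $b_n$. The value exceeds $t$ exactly in the first case. At a MIN node the same holds with $a_n$ and $b_n$ interchanged.

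For $n=0$ this is immediate. Assume it for $n-1$. At $t=\frac12$ the score is a fair random walk, so both probabilities in (2) equal $b_{n-1}/c_{n-1}\le\frac23$. Thus (1) is well defined and EVAL terminates almost surely.

Place barriers $a_n$ above and $b_n$ below the current score, and start the test at a MAX node of order $n$. Its left child runs until the score has risen by $b_{n-1}=a_n$ or fallen by $a_{n-1}<b_n$. In the first case the upper barrier has been reached, and the MAX node stops with the answer "above $t$." In the second case the barriers are now $a_n+a_{n-1}=b_n$ above and $b_n-a_{n-1}=a_n$ below the score. The test then passes to the right child, a MIN node of order $n$, and these are the distances assigned to such a node. The step at a MIN node is symmetric. Hence the same two barriers govern the whole chain, which proves the claim.

The gambler's ruin formula now gives the distribution of the value, and Wald's identity gives the expected duration of the test. We have proved the following.

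**THEOREM 1.** *Let $(a,b,c)=(a_n,b_n,c_n)$, $0<t<1$, and $r=t/(1-t)$. For a MAX node of order $n$,*
$$\Pr(V_n>t)=\frac{r^{b}-1}{r^{c}-1},\tag{3}$$
$$G_n(t)=c\,\frac{\Pr(V_n\le t)-\Pr(V_n\le \frac12)}{2t-1}.\tag{4}$$
*At $t=\frac12$ the values are $b/c$ and $ab$. The formulas for $\bar V_n$ and $\bar G_n$ at a MIN node are obtained by interchanging $a$ and $b$.*

A call of order $k$ reads at least $a_k$ observations, because it includes the $t$-test for every $t$ between its $\alpha$ and $\beta$. Calls of equal order read disjoint observations. A completed evaluation therefore makes at most $K\sum_k1/a_k<3.4K$ calls, and fewer than seven comparisons per observation.

## 3. Estimation Accuracy

Put $\theta=\log r$ and $\Theta_n=\log(V_n/(1-V_n))$. By (3), the variable $Z=c_n\Theta_n$ satisfies
$$\Pr(Z>z)=\frac{e^{\gamma z}-1}{e^z-1},\qquad \gamma=\frac{b_n}{c_n}\longrightarrow\frac1\varphi .\tag{5}$$
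Expanding $1/(e^z-1)$ in a geometric series gives
$$EZ^2=2\int_0^\infty z\,\frac{e^{\gamma z}+e^{(1-\gamma)z}-2}{e^z-1}\,dz=2\pi^2\Big(\frac1{\sin^2\pi\gamma}-\frac13\Big).$$
Since $V_n-\frac12=\frac12\tanh(\Theta_n/2)$, formula (3) also gives
$$\Pr(|V_n-\tfrac12|>x)\le2e^{-4a_nx}.\tag{6}$$
It follows that
$$c_n^2\,E(V_n-\tfrac12)^2\longrightarrow\frac{\pi^2}{8}\Big(\frac1{\sin^2(\pi/\varphi)}-\frac13\Big)\approx1.009.\tag{7}$$

A single test at $t=\frac12$ costs $a_nb_n\asymp c_n^2$ observations on average. The estimator, however, does not know the median, and it visits every node that is live at *some* threshold. We determine the order of its cost $K_n$ in four steps.

(i) *The cost of one test.* By (3), the log-odds of the event $\{\Theta_n\le\theta\}$ equal
$$\frac{c\theta}2+\log\frac{\sinh(a\theta/2)}{\sinh(b\theta/2)}.$$
The derivative in $\theta$ is $\frac12[c+a\coth(a\theta/2)-b\coth(b\theta/2)]$. As $y\coth y$ is 1-Lipschitz, this derivative lies between $a$ and $b$, hence between $c/3$ and $2c/3$. At $\theta=0$ the log-odds lie in $[-\log2,\log2]$.

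Consequently $\Theta_n$ has density at most $c$, and its mass between $0$ and $\theta$ is $\asymp\min(1,c|\theta|)$. The same holds at a MIN node. Since $|2t-1|\asymp\min(1,|\theta|)$, formula (4) yields
$$G_k(t)\asymp\bar G_k(t)\asymp c_k\,\frac{\min(1,c_k|\theta|)}{\min(1,|\theta|)}.$$
In particular,
$$\bar G_k(t)\le C\bar G_{k-1}(t),\qquad G_n(t)\le Cc_n\big[1+\min(c_n,1/|\theta|)\big].\tag{8}$$

(ii) *An exact count.* As in the analyses of uniform trees [3, 7], we classify the visited terminal nodes $\ell$ by $\alpha(\ell)$. There are $a_n$ with $\alpha(\ell)=-\infty$, since these are the nodes read by a test in which every score is $+1$.

For any other visited $\ell$, the number $\alpha(\ell)$ is the value $y$ of the left child of an almost surely unique MAX ancestor $w$. For $\ell$ in the right subtree of $w$, the condition $\alpha(\ell)=y<\beta(\ell)$ says that $w$ is live at $y$ and that $\ell$ is live at $y$ within that subtree. The pair $(\alpha(w),\beta(w))$, the left subtree, and the right subtree are independent. Let $\nu_{n,k}(t)$ be the expected number of MAX nodes of order $k$ that are live at $t$. Then
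$$EK_n=a_n+\sum_{k=1}^nE\big[\nu_{n,k}(\bar V_{k-1})\,\bar G_k(\bar V_{k-1})\big].\tag{9}$$

(iii) *A summable bound.* The left subtrees of the nodes of order $k$ are disjoint. Hence $\nu_{n,k}\bar G_{k-1}\le G_n$, and (8) gives
$$\nu_{n,k}(t)\,\bar G_k(t)\le C\,G_n(t).\tag{10}$$
If a variable $\Theta$ has density at most $c'\le c$, then
$$E\min(c,1/|\Theta|)\le c'+2c'\int_0^{1/c'}\min(c,1/\theta)\,d\theta=c'\big[3+2\log(c/c')\big].$$
Apply this with $c=c_n$ and $c'=c_{k-1}$. By (8) and (10), the term of (9) with $k=n-j$ is at most
$$Cc_nc_{k-1}\big[1+\log(c_n/c_{k-1})\big]\le Cc_n^2\,(j+1)\varphi^{-j}.\tag{11}$$
Summing over $j$ gives $EK_n\le Cc_n^2$.

(iv) *The limit.* Fix $j$, put $k=n-j$ and $\theta=z/c_n$, and let $n\to\infty$. The quantity $\nu_{n,k}(t)$ is computed from the probabilities (3) at the orders $k-1,\ldots,n-1$ by summing a fixed number of geometric series. Their ratios are $\Pr(\bar V_i\le t)\Pr(V_i>t)\le\frac23$. All these probabilities converge for each $z$, so $\nu_{n,k}$ converges. By (4), so does $\bar G_k/c_n^2$.

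The product $\nu_{n,k}\bar G_k/c_n^2$ is bounded, by (8) and (10). By (3), the density of $\bar V_{k-1}$ in the variable $z$ converges pointwise to a probability density, and hence in $L^1$. Thus each term of (9), divided by $c_n^2$, has a limit, and (11) permits summing the limits. The sum is positive because $EK_n\ge a_nb_n$.

Returning to the original scale, we obtain our main result.

**THEOREM 2.** *There is a constant $0<\kappa<\infty$ such that, for every continuous $F$, the left-turn tree of order $n$ consumes $EK_n\sim\kappa c_n^2$ observations. Its mean square rank error satisfies*
$$E\big(F(V_n)-\tfrac12\big)^2\sim\frac{\pi^2}{8}\Big(\frac1{\sin^2(\pi/\varphi)}-\frac13\Big)\frac{\kappa}{EK_n}.$$
*If $F$ has a derivative $f(\zeta)>0$ at its median $\zeta$, then $4f(\zeta)c_n(V_n-\zeta)$ converges in law to the distribution (5) with $\gamma=1/\varphi$.*

Three modifications extend the method.

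*Other quantiles.* Let $q>\frac12$, and choose $m\ge1$ with $q^m\ge\frac12>q^{m+1}$. Let $M\in\{m,m+1\}$ be random with $Eq^M=\frac12$. Replace each terminal node by the maximum of $M$ fresh observations, drawing $M$ independently each time.

The new terminal values have distribution $Q(u)=Eu^M$, with $Q(q)=\frac12$ and $Q'(q)\ge m/2$. Theorem 2 applies to them. By (6), the asymptotic mean square error about $q$ is (7) divided by $Q'(q)^2$. The cost is multiplied by at most $m+1$. The product of cost and mean square error is thus multiplied by at most
$$4(m+1)/m^2\le16/(m+1)\le32(1-q),$$
where the last step uses $1-(m+1)(1-q)\le q^{m+1}<\frac12$. For $q<\frac12$, use minima.

*Unknown sample size.* The tree of order $n$ is the left subtree of the tree of order $n+1$ and opposite type. One run can therefore evaluate the orders $0,1,2,\ldots$ in turn, always reporting the last completed value. Since $K_n\ge a_n$, the order after $N$ observations is at most $\log_\varphi N+O(1)$.

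Given $\varepsilon>0$ and large $N$, take the largest $n$ with $EK_n\le\varepsilon N$. Then $a_n\asymp\sqrt{\varepsilon N}$, and order $n$ is complete by time $N$ with probability at least $1-\varepsilon$. By (6), the probability that some order $i\ge n$ has error above $x/\sqrt N$ is at most $\sum_{i\ge n}2\exp(-4a_ix/\sqrt N)$. This tends to zero as $x\to\infty$, uniformly in $N$. The same argument applies to each fixed $q$.

*Finite trees.* Cut every chain of right children at its $n^2$th node, replacing that node by its left child. The resulting tree has at most $n^{2n}$ terminal nodes. Its evaluation is unchanged unless some call reaches iteration $n^2$. The event bounded in (2) is independent of whether the chain is called, and the expected number of calls is $O(c_n^2)$. So a change has probability $e^{-\Omega(n^2)}$, and Theorem 2 holds for these finite trees as well.

Together these observations give the following.

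**THEOREM 3.** *There is an absolute constant $C$ such that, for every $0<q<1$ and every continuous $F$, the left-turn trees with a randomized bottom layer, truncated or not, satisfy*
$$\limsup_{n\to\infty}\;EK\cdot E\big(F(V)-q\big)^2\le C\,q(1-q).$$
*After $N$ observations, the on-line version stores $O(\log N)$ of them and has rank error $O(N^{-1/2})$ in probability.*

## 4. Comparisons with Other Trees and with the Sample Median

In this section the tree is finite and otherwise arbitrary, and $q=\frac12$. Write
$$P(t)=\Pr(V\le t),\qquad \sigma^2=E(V-\tfrac12)^2,\qquad N=EK,$$
and assume $\sigma\le\frac18$. By Chebyshev's inequality both quartiles of $V$ lie within $2\sigma$ of $\frac12$. Hence there is a point $t^*$ with
$$t^*\in[\tfrac14,\tfrac34],\qquad P(t^*)\in[\tfrac14,\tfrac34],\qquad P'(t^*)\ge1/(8\sigma).\tag{12}$$

We shall use the inequality of O'Donnell and Servedio [8] in the form
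$$t(1-t)P'(t)^2\le G(t)\,P(t)(1-P(t)).\tag{13}$$
To see it, sum $\mathbf 1\{U\le t\}-t$ over the observations $U$ read by the $t$-test. The sum has mean zero and variance $t(1-t)G(t)$. Its covariance with $\mathbf 1\{V\le t\}$ is $t(1-t)P'(t)$, and Cauchy–Schwarz gives (13).

By (12) and (13), no tree has an exponent above $\frac12$. For the untruncated left-turn tree, $P'(\frac12)=2ab/c$, so (13) is an equality at $t=\frac12$. The O'Donnell–Servedio inequality is therefore attained by (infinite) read-once formulas of arbitrarily large total influence.

*Level-uniform trees.* Call a tree *level-uniform* if all nodes of equal depth have the same type and the same degree. The degrees may vary arbitrarily with the depth. We use two published results.

- Boppana [4]: a minimax tree with $L$ terminal nodes satisfies $P'(t)\le L^{1/\Gamma}H(P(t))/H(t)$. Here $H$ is the binary entropy and $\Gamma=\log2/\log(\sqrt5-1)$.
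- O'Donnell, Saks, Schramm, and Servedio [9]: any randomized decision tree for $\mathbf 1\{V>t\}$ satisfies $P(t)(1-P(t))\le t(1-t)\sum_\ell\delta_\ell I_\ell$. Here $\delta_\ell$ is the probability that bit $\ell$ is read and $I_\ell$ is the probability that it is pivotal.

Any procedure that computes $V$ gives such a decision tree, by sampling each value it requests conditionally on the corresponding bit. In a level-uniform tree, symmetry and Russo's formula give $I_\ell=P'(t)/L$. At $t=t^*$ the expected number of nodes read is therefore at least $L/(CP')\ge (P')^{\Gamma-1}/C$. With (12), this shows that Pearl's binary tree has the best exponent in its class.

**THEOREM 4.** *Let a finite level-uniform tree with $\sigma\le\frac18$ be evaluated exactly, in any adaptive order, by reading $N$ terminal nodes on average. Then $\sigma\ge N^{-1/(\Gamma-1)}/C$, where $1/(\Gamma-1)=0.4404\ldots$.*

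*Nested calls.* The *left depth* of a binary tree is the largest number of left turns on a path. It measures the nesting of calls when right children are handled by a loop, as in EVAL. Fix $0<\delta\le1$ and set
$$A=1+1/\delta,\qquad \omega(z)=z-z^{1+\delta},\qquad \psi(z)=\omega(z)+\omega(1-z).$$
We claim that every tree of left depth at most $n$ satisfies
$$P'(t)^{1+\delta}\,\psi(t)\le A^n\,G(t)^\delta\,\psi(P(t)).\tag{14}$$
The induction is modeled on that of [4]. Rossman [10] has a related bound in terms of formula size and depth.

For a terminal node, (14) is clear. By symmetry it suffices to treat a MAX node. Give its children subscripts 1 and 2, and put $x=P_1(t)$ and $y=P_2(t)$. Then
$$P=xy,\qquad P'=yP_1'+xP_2',\qquad G=G_1+xG_2.$$
Hölder's inequality and the induction hypothesis give
$$(P')^{1+\delta}\le G^\delta\Big[\frac{(yP_1')^{1+\delta}}{G_1^\delta}+\frac{x(P_2')^{1+\delta}}{G_2^\delta}\Big]\le\frac{A^nG^\delta}{\psi(t)}\Big[\frac{y^{1+\delta}\psi(x)}A+x\psi(y)\Big].$$
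Now $\omega(1-x)\le x(1-x)\le\omega(x)/\delta$, so $\psi(x)/A\le\omega(x)$. Also $y^{1+\delta}\omega(x)+x\omega(y)=\omega(xy)$, and concavity gives $x\omega(1-y)\le\omega(1-xy)$. The last bracket is therefore at most $\psi(xy)$, which proves (14).

By concavity again, $\psi(P(t^*))\le\psi(\frac12)\le2\psi(t^*)$. Thus (12) and (14) yield the following.

**THEOREM 5.** *Let a finite binary tree with left depth $n$ and $\sigma\le\frac18$ be evaluated by $\alpha$–$\beta$. Then for every $0<\delta\le1$,*
$$(8\sigma)^{-(1+\delta)}\le2(1+1/\delta)^nN^\delta.$$
*In particular, a family of trees with $N\to\infty$ and $\sigma=O(N^{-\delta})$ has $n\ge\delta^2\log N/\log(1+1/\delta)-O(1)$.*

*The constant factor.* The sample median has $4\sigma^2N\to1$. We show that $\alpha$–$\beta$ cannot approach this value on any sequence of trees. Roughly, full efficiency would keep almost every visited node live across the whole likely range of $V$. The value would then be settled by the last few observations, and they carry too little information.

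Suppose that along some sequence of trees $\sigma\to0$ and $\limsup4\sigma^2N\le1$. Put
$$m=\lfloor1/(4\sigma^2)\rfloor,\qquad\Delta=2\sqrt m\,(V-\tfrac12).$$
Then $E\Delta^2\le1$ and $\limsup EK/m\le1$. List the observations $U_1,U_2,\ldots$ in the order read, continuing with fresh ones after time $K$. Let $\xi_i=\operatorname{sign}(U_i-\frac12)$ and $S_i=\xi_1+\cdots+\xi_i$.

(i) *The error is close to the score.* Consider observations drawn from $F_\varepsilon(u)=u-\varepsilon\min(u,1-u)$. The likelihood ratio of the data read is $\prod_{i\le K}(1+\varepsilon\xi_i)$. Under $F_\varepsilon$, the pair $(F_\varepsilon(V),K)$ has the original law of $(V,K)$. Differentiating $E_\varepsilon V=EF_\varepsilon^{-1}(V)$ at $\varepsilon=0$ gives
$$E[VS_K]=E\min(V,1-V)\ge\tfrac12-\sigma.$$
Since $ES_K=0$ and $ES_K^2=N$,
$$E\big(\Delta-S_K/\sqrt m\big)^2\le N/m-1+4\sigma\le o(1).\tag{15}$$

(ii) *The sample size is nearly constant.* We use Le Cam's change-of-measure argument [11, Chap. 6]. Pass to a subsequence on which $(\Delta,K/m)$ converges in law to $(\Delta_\infty,\tau)$. Fix a real $s$ and take $\varepsilon=s/\sqrt m$. Under $F_\varepsilon$ the same pair converges to $(\Delta_\infty+s,\tau)$.

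The pair $(S_K/\sqrt m,K/m)$ is tight under $F_\varepsilon$, because $S_K-\varepsilon K$ has second moment at most $N$. On compact sets of its values, the log-likelihood ratio is uniformly $sS_K/\sqrt m-s^2K/(2m)+o(1)$. Insert a continuous compactly supported cutoff, pass to the limit using (15), and remove the cutoff by tightness. For bounded continuous $h$ this gives
$$E\big[h(\Delta_\infty,\tau)\,e^{s\Delta_\infty-s^2\tau/2}\big]=E\,h(\Delta_\infty+s,\tau).\tag{16}$$

Taking $h$ to depend only on $\tau$ shows that, given $\tau$, the variable $\Delta_\infty$ is normal with mean $0$ and variance $\tau$. The left side of (16) then shifts its conditional mean by $s\tau$, and the right side shifts it by $s$. Hence $\tau=1$ and $\Delta_\infty$ is standard normal.

Since $\limsup EK/m\le1$, it follows that $E|K-m|=o(m)$. As $E(S_K-S_m)^2=E|K-m|$, (15) gives
$$E\big(\Delta-S_m/\sqrt m\big)^2\to0.\tag{17}$$

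(iii) *Almost all visited nodes are live.* Fix $v\in\{-1,1\}$ and put $t_v=\frac12+v/(2\sqrt m)$. Let $D_i$ indicate that $i\le K$ and that the $i$th visited terminal node is not live at $t_v$. It is determined by $U_1,\ldots,U_{i-1}$. Put $R=\sum_{i\le m}D_i\xi_i$, so that $ER^2\le m$.

The event that a given terminal node is visited $i$th and is not live at $t_v$ depends only on the nodes to its left. On this event its observation does not affect $\mathbf 1\{V>t_v\}$. Hence $E[R\,\mathbf 1\{\Delta>v\}]=0$.

By (17), the events $\{\Delta>v\}$ and $\{S_m>v\sqrt m\}$ differ with probability $o(1)$. Cauchy–Schwarz therefore gives
$$o(\sqrt m)=E\big[R\,\mathbf 1\{S_m>v\sqrt m\}\big]=\tfrac12\sum_{i\le m}E[D_i\,p_i],$$
where
$$p_i=\Pr\big(v\sqrt m-1<S_m-\xi_i\le v\sqrt m+1\;\big|\;U_1,\ldots,U_{i-1}\big).$$
Fix $B>1$. When $i\le(1-1/B)m$ and $|S_{i-1}|\le B\sqrt m$, the local limit theorem bounds $\sqrt m\,p_i$ below, for large $m$, by a positive constant depending only on $B$. These indices contribute $o(m)$ to $E\sum_{i\le m}D_i$. The expected number of other indices is at most $m/B+m/B^2+1$. As $B$ is arbitrary,
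$$E\sum_{i\le m}D_i=o(m).\tag{18}$$

(iv) *Too few observations remain.* Let $J$ be the first index in $[0.99m,m]$ at which a terminal node is visited that is live at both $t_{-1}$ and $t_1$. By (ii) and (18), $J$ exists with probability $1-o(1)$. Condition on $J$ and on the preceding observations.

Delete all subtrees to the left of the path to this node. The terminal nodes of the remaining tree are all unread, so their values are independent and uniform. For every $t\in[t_{-1},t_1]$, the deleted subtrees have value at most $t$ below MAX parents and above $t$ below MIN parents. Deleting them therefore changes neither the answer of the $t$-test nor which of the remaining terminal nodes are live at $t$.

Consequently the remaining tree has $G(t)\le E[K-J+1\mid\text{past}]$ on this interval. By (13), for large $m$ its density there is at most twice the square root of this bound. The interval has length $1/\sqrt m$. Integrating and applying Jensen's inequality,
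$$\Pr(-1<\Delta\le1)\le o(1)+2\Big(\frac{E(K-0.99m+1)^+}{m}\Big)^{1/2}\longrightarrow0.2.$$
But (ii) shows that the left side tends to $0.68\ldots$. This contradiction proves the last theorem.

**THEOREM 6.** *There is an absolute constant $\eta>0$ such that every finite minimax tree with $\sigma\le\eta$, evaluated by left-to-right $\alpha$–$\beta$, satisfies*
$$\sigma^2\ge\frac{1+\eta}{4N}.$$

The estimators closest to minimax trees are trees of medians, known as remedians [12]. With a fixed degree they use logarithmic storage but have an exponent below $\frac12$. With a fixed number $k$ of levels they attain the rate $N^{-1/2}$ but store about $kN^{1/k}$ observations [13]. The left-turn tree has both the optimal rate and logarithmic storage.

Outside the class of selection trees, the precision of the sample quantile is already available with less storage. Tierney [14] obtains it by arithmetic under smoothness assumptions, and McGregor and Valiant [15] by a few stored observations together with counters. We do not improve on those algorithms, and Theorems 4–6 do not apply to them.

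For minimax trees evaluated by $\alpha$–$\beta$, Theorems 2 and 6 show that the best asymptotic efficiency relative to the sample median lies strictly between zero and one. We have not determined its value. Formula (9) specifies $\kappa$ only as a limit, and the proof of Theorem 6 gives no numerical value for $\eta$.
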